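\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\area}{Area}

\begin{document}

\title{On the number of weights needed to bound the rate of
convergence of a finite continuous-time Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate of convergence of a Markov chain on $\{0,\dots,S\}$ can be
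estimated by passing to $N$ real linear combinations of the state
probabilities that satisfy a closed linear system, and taking the $l_1$
logarithmic norm of that system. We consider a homogeneous
birth-death-catastrophe process with spectral gap $\sim2\pi^2S^{-2}$. For
large $S$ this procedure cannot give it even the rate $S^{-9/4}$ unless
$N\ge cS\sqrt{\ln S}/\ln\ln S$. In particular, no real square weight matrix
recovers a fixed fraction of the gap. On the other hand,
$N=O(\varepsilon^{-1}S\ln S)$ combinations recover the fraction
$1-\varepsilon$ of the gap for every finite homogeneous ergodic chain.

\medskip\noindent
{\it Keywords:} continuous-time Markov chains, weighted norms, logarithmic
norm, spectral gap, birth-death-catastrophe process.
\end{abstract}

\section{Introduction}

Weighted $l_1$-norms are a standard source of explicit bounds on the rate of
convergence of continuous-time Markov chains (Zeifman, 1995; Granovsky and
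Zeifman, 1997). There are two reasons to ask how much the best weights can
give.

(i) For some finite homogeneous chains they give the spectral gap itself.
This is known for irreducible birth-death processes (Van Doorn et al, 2010)
and, under nondegeneracy conditions, for three classes of queues with
monotone batch intensities (Zeifman et al, 2019a).

(ii) The general theorem of (Zeifman and Korolev, 2015) does not prescribe
the form of the weight matrix. Its sign conditions can be dropped from the
upper bound by using the logarithmic norm (Zeifman et al, 2019b). One may
therefore hope that every homogeneous chain has nearly sharp weights.

In this paper we show that this is false for birth-death-catastrophe
processes, the first of the classes treated by Zeifman and Korolev. For one
such process, with gap $\sim2\pi^2S^{-2}$ and $S$ large, every real square
weight matrix gives a rate below $S^{-9/4}$. We then allow a rectangular real
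matrix with $N$ rows, still requiring the weighted variables to satisfy a
closed system. Our main result is that the rate $S^{-9/4}$ needs
$N\ge cS\sqrt{\ln S}/\ln\ln S$. As a complement, we show that $O(S\ln S)$
rows give any fixed fraction (less than one) of the gap for every homogeneous
ergodic chain. We do not determine the exact power of the logarithm.

Rectangular weights are familiar in control theory, where they describe
polyhedral Lyapunov functions (Molchanov and Pyatnitskiy, 1989; Kiendl et al,
1992; Pola\'nski, 1995). For switched systems their size cannot be bounded in
terms of the dimension (Ahmadi and Jungers, 2016). For a single Markov
generator, the best lower bound known to us comes from the sector theorem of
(Dmitriev and Dynkin, 1946). It is linear in $S$, and it does not rule out
square weights giving a fixed fraction of the gap (Remark~\ref{r:dd}).

Section 2 fixes the notation, and Section 3 gives the upper bound on $N$. The
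example and the lower bound are stated in Section 4. Sections 5--7 contain
the proof of the lower bound.

\section{Preliminaries}

Consider a homogeneous chain on $\{0,\dots,S\}$ with intensity matrix
$Q=(q_{ij})$, and put $(a_{ij})=Q^T$. Let ${\bf z}=(p_1,\dots,p_S)^T$ be the
vector of probabilities of the nonzero states. The difference
${\bf v}={\bf z}^*-{\bf z}^{**}$ of two solutions of the forward Kolmogorov
system satisfies
\[
\frac{d{\bf v}}{dt}=B{\bf v},\qquad B=(a_{ij}-a_{i0})_{i,j=1}^S .
\]
The eigenvalues $\nu_1,\dots,\nu_S$ of $B$ are those of $Q$ with one zero
deleted. The {\bf spectral gap} is $\gamma=-\max_k\re\nu_k$, and the chain is
ergodic if $\gamma>0$.

We write $\|\cdot\|$ for the $l_1$-norm. The {\bf logarithmic norm} of a real
square matrix $H$ is
\[
\Gamma(H)=\max_j\Big(h_{jj}+\sum_{i\ne j}|h_{ij}|\Big),
\]
and $\|e^{tH}\|\le e^{t\Gamma(H)}$ for $t\ge0$. If $H$ is essentially
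nonnegative, that is, nonnegative off the diagonal, then $\Gamma(H)$ is its
largest column sum.

A {\bf weight system of order $N$ and rate $\beta$} consists of a real
$N\times S$ matrix $D$ of rank $S$ and a real $N\times N$ matrix $H$ such that
\begin{equation}\label{ws}
DB=HD,\qquad \Gamma(H)\le-\beta .
\end{equation}
It yields $\|D{\bf v}(t)\|\le e^{-\beta t}\|D{\bf v}(0)\|$. For homogeneous
chains, the upper bound of Zeifman and Korolev is the case where $N=S$,
$D\ge0$ and $H=DBD^{-1}$ is essentially nonnegative. Since $D$ is injective,
every $\nu_k$ is an eigenvalue of $H$. In particular, $\beta\le\gamma$.

\section{General bounds}

We first need an auxiliary estimate, which follows from standard facts on
sectorial matrices and electrical networks.

\begin{lemma}\label{l:sum}
For an ergodic chain,
$\sum_{k=1}^S|\im\nu_k|/|\re\nu_k|\le S\lceil\log_2S\rceil$.
\end{lemma}

\pf By continuity we may assume that the chain is irreducible. Let $(\pi_x)$
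be its stationary distribution. The flow $\pi_xq_{xy}$ is a sum of constant
flows $w_c>0$ along simple directed cycles $c$. On complex functions of mean
zero, the operator $-Q$ has eigenvalues $-\nu_k$ and quadratic form
$\mathcal E(f)=\sum_{x\ne y}\pi_xq_{xy}\overline{f(x)}(f(x)-f(y))$. Thus
\[
\re\mathcal E(f)=\frac12\sum_cw_c\sum_{(x,y)\in c}|f(x)-f(y)|^2,\qquad
\im\mathcal E(f)=-2\sum_cw_c\area_c(f),
\]
where $\area_c(f)$ is the signed area of the plane polygon $f(c)$.

A matrix with positive definite Hermitian part has the form
$T^*\diag(e^{i\varphi_j})T$ with $T$ invertible and $|\varphi_j|<\pi/2$. The
arguments of its eigenvalues are majorized by the $\varphi_j$ (Horn and
Steinberg, 1959; see Wang et al, 2020, Lemma 2.3). As $|\tan|$ is convex, the
sum in the lemma is at most
$\sum_j|\tan\varphi_j|=\sum_j|\im\mathcal E(f_j)|$, where $f_1,\dots,f_S$ is
a suitable basis, orthonormal for $\re\mathcal E$.

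The quantity $R(x,y)=\sum_j|f_j(x)-f_j(y)|^2$ is the effective resistance of
the Dirichlet form $\re\mathcal E$, so it satisfies the triangle inequality
(Levin and Peres, 2017, Chapter 10). By orthonormality,
$\sum_cw_c\sum_{(x,y)\in c}R(x,y)=2S$.

Delete one edge of $c$ and bisect the remaining path repeatedly. This takes at
most $\lceil\log_2S\rceil$ rounds. It expresses $\area_c(f)$ as a sum of
signed areas of triangles $f(x)f(y)f(z)$, one for each subpath from $x$ to $z$
that is cut at $y$. Such an area is at most
$\frac14(|f(x)-f(y)|^2+|f(y)-f(z)|^2)$ in modulus. The subpaths in one round
have no common edges, so the triangle inequality gives
\[
\sum_j|\area_c(f_j)|\le\tfrac14\lceil\log_2S\rceil\sum_{(x,y)\in c}R(x,y).
\]
It remains to multiply by $2w_c$ and sum over $c$. \epf

\begin{theorem}\label{t:up}
Let $0<\varepsilon<1$. Every homogeneous ergodic chain on $\{0,\dots,S\}$ has
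a weight system of rate $(1-\varepsilon)\gamma$ and order
\[
N\le2S+2\varepsilon^{-1}S\lceil\log_2S\rceil,
\]
in which $H$ is essentially nonnegative and $D$ may have entries of both
signs.
\end{theorem}

\pf We use the known representation of a complex eigenvalue by a cyclic block
(cf.\ Pola\'nski, 1995; Mocanu and Commault, 1999). Consider a Jordan block of
$B$ of size $p$ with eigenvalue $\nu=-a+ib$, $b>0$. Let $M$ be the least
integer with $M\ge4$ and $M>4b/(\varepsilon a)$, and put
$\omega=e^{2\pi i/M}$. Then $\nu=\rho(\omega-1)-\kappa$, where
\[
\rho=\frac b{\sin(2\pi/M)},\qquad
\kappa=a-b\tan\frac\pi M\ge a-\frac{4b}M>(1-\varepsilon)\gamma .
\]
For any $\eta>0$ the block has a basis of row vectors with
$y_jB=\nu y_j+\eta y_{j+1}$, where $y_{p+1}=0$. The real rows
$d_{j,l}=\re(\omega^ly_j)$, $l\in\Z/M\Z$, satisfy
\[
d_{j,l}B=\rho(d_{j,l+1}-d_{j,l})-\kappa d_{j,l}+\eta d_{j+1,l}.
\]
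This gives an essentially nonnegative block of $H$ with column sums at most
$\eta-\kappa$. For a real eigenvalue we use the real rows $y_j$ themselves.
All these rows together have rank $S$, and (\ref{ws}) holds with
$\beta=(1-\varepsilon)\gamma$ if $\eta$ is small. Since
$M\le4+4b/(\varepsilon a)$ and only one eigenvalue of each conjugate pair is
used, Lemma~\ref{l:sum} gives the bound on $N$. \epf

\section{Birth-death-catastrophe process}

A birth-death-catastrophe process jumps from $j$ to $j+1$, $j-1$ and $0$ with
intensities $\lambda_j$, $\mu_j$ and $\xi_j$. Take
\begin{equation}\label{ex}
\lambda_0=\dots=\lambda_{S-1}=1,\qquad \xi_S=1,
\end{equation}
and let all other intensities vanish. This is a buffer that fills one unit at
a time and is cleared when full. The process moves around a cycle of length
$n=S+1$. Hence, with $h=2\pi/n$,
\begin{equation}\label{ev}
\nu_k=e^{ikh}-1\quad(1\le k\le S),\qquad \gamma=1-\cos h\sim2\pi^2S^{-2}.
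\end{equation}

\begin{theorem}\label{t:low}
There are absolute constants $c>0$ and $S_0$ with the following property. Let
$S\ge S_0$, and let $H$ be a real $N\times N$ matrix that has the numbers
$\nu_k$ of $(\ref{ev})$ among its eigenvalues. If $\Gamma(H)\le-S^{-9/4}$,
then
\begin{equation}\label{main}
N\ge c\,S\,\frac{\sqrt{\ln S}}{\ln\ln S}.
\end{equation}
In particular, $(\ref{main})$ holds for every weight system of rate at least
$S^{-9/4}$ for the process $(\ref{ex})$.
\end{theorem}

Thus, for fixed $\varepsilon$ and large $S$, the least order that gives the
rate $(1-\varepsilon)\gamma$ for all homogeneous ergodic chains lies between
$cS\sqrt{\ln S}/\ln\ln S$ and $O(S\ln S)$.

\begin{corollary}
For all large $S$, the process $(\ref{ex})$ satisfies
$\Gamma(DBD^{-1})>-S^{-9/4}$ for every real invertible $S\times S$ matrix $D$.
The same holds for all chains in a neighbourhood of $(\ref{ex})$ that depends
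on $S$. These include processes whose birth, death and catastrophe intensities
are all positive.
\end{corollary}

\pf Otherwise there are matrices $H_j$, similar to matrices $B_j\to B$, with
$\Gamma(H_j)\le-S^{-9/4}$. Their diagonal entries are negative and dominate
their columns, and their traces are bounded. So the sequence $H_j$ has a limit
point. It has the spectrum of $B$, which contradicts Theorem~\ref{t:low} with
$N=S$. \epf

\begin{remark}\label{r:dd}
The Dmitriev--Dynkin theorem places the eigenvalues of an essentially
nonnegative $M\times M$ matrix with nonpositive column sums in the sector
$|\im\nu|\le\cot(\pi/M)|\re\nu|$. Using the rows of both $D$ and $-D$ makes
$H$ essentially nonnegative of size $2N$. So the rate $(1-\varepsilon)\gamma$
for $(\ref{ex})$ needs
$N\ge\pi\cot(\pi/n)/(2\varepsilon)\sim S/(2\varepsilon)$. For
$\varepsilon>1/2$ this is weaker than the trivial bound $N\ge S$ when $S$ is
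large.
\end{remark}

\begin{remark}
Theorem 2 of (Zeifman and Korolev, 2015), as stated in the arXiv version,
would give $(\ref{ex})$ the rate $1/2$ with $d_k=2^{-k}$. This exceeds
$\gamma$ for $S\ge6$. The column sums used there omit the terms
$(\xi_{j-1}-\xi_j)d_i/d_j$, $i<j$, of $DBD^{-1}$. These terms vanish when the
catastrophe intensity does not depend on the state.
\end{remark}

\begin{remark}
The restriction to real weights matters: the complex Fourier basis gives the
exact rate for $(\ref{ex})$. For $N>S$, our result concerns bounds obtained
through $(\ref{ws})$, and we make no claim about other ways of estimating
$\|D{\bf v}(t)\|$. The proof gives a very large $S_0$.
\end{remark}

The idea of the proof is as follows. On low harmonics the process acts as a
fast rotation combined with a slow heat flow. So $H$ defines a convex body
that is spanned by orbits of the rotation, and each full orbit uses about $n$
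columns of $H$ (Section 5). The heat flow contracts this body strictly, while
it hardly lowers a very flat maximum. It follows that an orbit carrying many
high frequencies is redundant at lower frequencies (Section 6). Removing
redundant orbits scale by scale shows that there were many of them
(Section 7).

\section{Reduction to orbits}

From now on $H$ is as in Theorem~\ref{t:low}, $\beta=S^{-9/4}$, and $S$ is
large. Implied constants are absolute. Put
\[
K=\lfloor n^{1/200}\rfloor,\qquad L=\ln K,\qquad \zeta=K^{-57}.
\]
On $\mathbb C^K$ let $\ip fu=\re\sum_k\bar f_ku_k$, let $|u|$ be the Euclidean
norm, and let
\[
R_\theta=\diag(e^{ik\theta}),\qquad T_t=\diag(e^{\nu_kt}),\qquad
G_t=\diag(e^{-k^2t}).
\]
For a finite set $\cF\subset\mathbb C^K$ define
\[
\Phi_\cF(f)=\max_{g\in\cF}\max_\theta\ip f{R_\theta g}\ge0 .
\]
Maxima over the empty set are zero. The function $t\mapsto\Phi_\cF(G_tf)$ does
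not increase, because $G_t$ is an average of rotations. For $g\ne0$ let $m(g)$
be the greatest common divisor of $\{k:g_k\ne0\}$. The {\bf orbit}
$\theta\mapsto R_\theta g$ has period $2\pi/m(g)$. We measure a set of nonzero
vectors by
\[
w(\cF)=\sum_{g\in\cF}1/m(g).
\]

Let $\Psi$ be the $K\times N$ matrix whose $k$th row is a left eigenvector of
$H$ for $\nu_k$, scaled so that its largest modulus is $1$. Let $U$ consist of
the columns of $\Psi$ and their negatives, and put $\Phi=\Phi_U$. From
$\Psi e^{tH}=T_t\Psi$ and $\|e^{tH}\|\le e^{-\beta t}$ we get
\begin{equation}\label{inv}
T_tU\subset e^{-\beta t}\conv U,\qquad t\ge0 .
\end{equation}

We record four facts. First,
\begin{equation}\label{norm}
\|f\|/(2K)\le\Phi(f)\le\|f\| .
\end{equation}
Indeed, for $u\in U$ the nonnegative trigonometric polynomial
$\Phi(f)-\ip f{R_\theta u}$ has mean $\Phi(f)$, so $|f_ku_k|\le2\Phi(f)$.

Second, if $u$ maximizes $\ip f{R_\theta u}$ over $U$ for a given $\theta$,
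then differentiating (\ref{inv}) at $t=0$ gives
\begin{equation}\label{step}
\ip f{R_{\theta+h}u}\le(1-\beta)\ip f{R_\theta u}\le\ip f{R_\theta u}.
\end{equation}

Third, for $0\le s\le2\pi$ the entries of $R_s-T_{s/h}$ are at most $\pi K^2h$
in modulus. So (\ref{inv}) gives, for every $\theta$,
\begin{equation}\label{rot}
\max_{u\in U}\ip f{R_\theta u}\ge\Phi(f)-\pi K^2h\|f\| .
\end{equation}

Fourth, suppose that $\phi(\theta)=\ip f{R_\theta u}$ attains the value
$\Phi(f)$ at some point. There $\phi'=0$, and Taylor's formula with
(\ref{norm}) and (\ref{step}) gives
$\phi''\le(-2\beta h^{-2}+K^4h)\Phi(f)\le-K^{-51}\Phi(f)$. The right
derivative of $\Phi(G_tf)$ at $t=0$ is the largest of these values of
$\phi''$. As $f$ is arbitrary,
\begin{equation}\label{heat}
\Phi(G_tf)\le\exp(-K^{-51}t)\,\Phi(f),\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{l:orb}
There is a finite set $\cG$ of nonzero vectors, with coordinates of modulus at
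most $1$, such that
\[
(1-\zeta)\Phi\le\Phi_\cG\le\Phi,\qquad w(\cG)\le6N/n .
\]
\end{lemma}

\pf Put $\delta=K^{-60}$, and let $\hat U$ be the union of the orbits of the
points of $U$. Call $g\in\hat U$ {\it exposed} if $\max_k|g_k|\ge1/(3K)$ and
there is an $f$ with $\|f\|\le2$ such that
\begin{equation}\label{exp}
\ip f{g-u}\ge\delta|g-u|^2\quad\text{for all }u\in\hat U .
\end{equation}
The classical farthest-point argument supplies such points. Given
$\|f_0\|=1$, let $g$ maximize $\ip{f_0}u+\delta|u|^2$ over $\hat U$. Then
(\ref{exp}) holds with $f=f_0+2\delta g$, and
$\ip{f_0}g\ge\Phi(f_0)-K\delta\ge1/(3K)$. So $g$ is exposed.

Choose a maximal set of exposed points whose orbits are at distance at least
$\delta$ from each other. It is finite by compactness. For a chosen point $g$
let $m$ be the greatest common divisor of $\{k:|g_k|\ge\delta\}$. Put
$\bar g=m^{-1}\sum_{j=1}^mR_{2\pi j/m}g$. This averaging erases the
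coordinates whose index is not divisible by $m$, and these are smaller than
$\delta$. Also $m(\bar g)=m$. Let $\cG$ be the set of all $\bar g$. Then
\[
\Phi(f)-(K+2)\delta\|f\|\le\Phi_\cG(f)\le\Phi(f),
\]
and (\ref{norm}) gives the first assertion.

Put $\rho=2\pi K^{-69}$. We show that at least $n/(3m)$ points of $U$ lie
within $\rho$ of the orbit of a chosen $g$. This proves the second assertion,
because $2\rho<\delta$ and $U$ has at most $2N$ points.

Take $f$ from (\ref{exp}). Let $\phi_u(\theta)=\ip f{R_\theta u}$ and
$F=\max_{u\in U}\phi_u$. Partition the circle into measurable sets $E_u$ with
$F=\phi_u$ on $E_u$. By (\ref{rot}) and (\ref{exp}),
\begin{equation}\label{near}
|R_\theta u-g|\le\rho\qquad(\theta\in E_u).
\end{equation}
If $\theta,\theta+s\in E_u$, then $|R_sg-g|\le2\rho$, and so
$\dist(s/(2\pi),k^{-1}\Z)\le\rho/(2|g_k|)$. For $|g_k|\ge\delta$ this is less
than $1/(2K^2)$. Distinct fractions with denominators at most $K$ differ by at
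least $K^{-2}$. Hence the nearest fractions coincide for all these $k$, and
their common value lies in $m^{-1}\Z$. Using the largest $|g_k|$, we get
$\dist(s,2\pi m^{-1}\Z)\le10K\rho$. So $E_u$ splits into at most $m$ nonempty
{\it pieces}, each contained in an arc of length $20K\rho$.

Let $\alpha=-\phi_g''(0)$. Applying (\ref{exp}) to $R_sg$ with $s\to0$ gives
$\alpha\ge2\delta/(9K^2)$. On the arc containing a piece $E\subset E_u$,
extended by $h$, (\ref{near}) gives
\[
|\phi_u''+\alpha|\le2K^2\rho+2K^3(20K\rho+h)\le\alpha/2 .
\]
By (\ref{step}) and Taylor's formula, $\phi_u'\le3\alpha h/4$ on $E$. Along
the arc, $\phi_u'$ decreases at rate at least $\alpha/2$. Therefore
\[
\int_EF'=\int_E\phi_u'\le\frac{3\alpha h}4|E|-\frac\alpha4|E|^2 ,
\]
where $|E|$ is the measure of $E$. The integrals sum to zero, so
$\sum_E|E|^2\le6\pi h$. Since $\sum_E|E|=2\pi$, there are at least
$4\pi^2/(6\pi h)=n/3$ pieces. Thus at least $n/(3m)$ of the sets $E_u$ are
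nonempty, as required. \epf

\section{Flat maxima}

The following kernel will flatten a maximum without creating a higher one
nearby. We write $\partial=d/d\theta$.

\begin{lemma}\label{l:ker}
Let $k_1,\dots,k_p>0$ satisfy $k_{j+1}\ge2k_j$. Put
\[
\Lambda=\prod_j(1+k_j^{-2}\partial^2),\quad
c_j=\prod_{i\ne j}\Big(1-\frac{k_j^2}{k_i^2}\Big)^{-1},\quad
E(\theta)=\theta-\sum_jc_j\frac{\sin k_j\theta}{k_j}.
\]
Then $\sum_j|c_j|\le9/4$, $\Lambda E=\theta$, $E$ has a zero of order $2p+1$
at $0$, and $E(\theta)\ge0$ for $\theta\ge0$.
\end{lemma}

\pf The factors of $c_j$ with $i>j$ have product at most
$(1-\sum_{l\ge1}4^{-l})^{-1}=3/2$. Each factor with $i<j$ has modulus at most
$1/3$. This bounds $\sum|c_j|$. The identity $\Lambda E=\theta$ is clear.

By partial fractions, the Laplace transform of $E$ is
$s^{-2}\prod_j(1+s^2/k_j^2)^{-1}$. So on $[0,\infty)$ the function $E$ is the
convolution of $\theta$ with all the functions $k_j\sin k_j\theta$. This gives
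the order of the zero.

For $\theta\ge\pi/k_1$ we have $E(\theta)\ge\theta-9/(4k_1)>0$. On
$[0,\pi/k_1]$, $E$ is the convolution of $k_1\sin k_1\theta\ge0$ with the
kernel for $k_2,\dots,k_p$. So $E\ge0$ by induction on $p$. \epf

Call $\cF\subset\cG$ {\bf $\tau$-sufficient} if
\[
\Phi(G_\tau f)\le\Phi_\cF(f)+\zeta\Phi(f)\quad\text{for all }f .
\]
This property persists when $\tau$ increases, and $\cG$ is $0$-sufficient.

For $g\in\cR\subset\cG$, call a frequency $k$ {\bf private} to $g$ if
\[
|g_k|\ge L^{-1}+\max_{g'\in\cR\setminus\{g\}}|g'_k| .
\]
Call $\cR$ {\bf $p$-rich in $(Y,Y']$} if for each $g\in\cR$ there are a number
$x\ge Y$, a nonempty set of frequencies $\cA\subset[x,2x)$, and frequencies
$k_1,\dots,k_p$ such that:

(a) all these frequencies lie in $(Y,Y']$ and are private to $g$;

(b) $k_1\ge L^6x$ and $k_{j+1}\ge2k_j$;

(c) $P(\theta)=|\cA|^{-1}\sum_{k\in\cA}\cos k\theta$ is at most $1-L^{-9}$
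whenever $\dist(\theta,2\pi\Z/m(g))\ge1/(2x)$.

\begin{lemma}\label{l:rem}
Let $\cF$ be $\tau$-sufficient, where $\tau\ge K^{-2}$. Let $\cR\subset\cF$ be
$p$-rich in $(Y,Y']$, where $1\le p\le L$ and $(\tau Y'^2)^p\le K^{-120}$.
Then $\cF\setminus\cR$ is $L^{10}Y^{-2}$-sufficient.
\end{lemma}

\pf Put $\sigma=L^8Y^{-2}\ge\tau$ and $I=\lceil100L\rceil$. Take $f$ with
$\Phi(f)=1$, and let
\[
b=\Phi_{\cF\setminus\cR}(f),\qquad \Delta_i=\Phi_\cF(G_{i\sigma}f)-b .
\]
We shall prove that $\Delta_I\le\zeta$.

This implies the lemma. Indeed, with $T=(I+1)\sigma$ it gives
$\Phi(G_Tf)\le\Phi_{\cF\setminus\cR}(f)+2\zeta\Phi(f)$ for all $f$. Applying
this twice and then using (\ref{heat}), we get
\[
\Phi(G_{3T}f)\le e^{-K^{-53}}
\big[(1+2\zeta)\Phi_{\cF\setminus\cR}(f)+4\zeta^2\Phi(f)\big]
\le\Phi_{\cF\setminus\cR}(f)+\zeta\Phi(f),
\]
and $3T\le L^{10}Y^{-2}$.

Suppose that $\Delta_I>\zeta$. The $\Delta_i$ do not increase,
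$\Delta_0\le1$, and $2^{-I}<\zeta$. So for some $1\le i\le I$ the number
$\Delta=\Delta_i$ satisfies $\Delta>\zeta$ and $\Delta_{i-1}\le2\Delta$. Put
$f_0=G_{i\sigma}f$. The maximum $\Phi_\cF(f_0)=b+\Delta$ is attained on the
orbit of some $g\in\cR$. After rotating $f$, we may assume that
$\phi_0(\theta)=\ip{f_0}{R_\theta g}$ attains it at $\theta=0$. Take $x$, $P$
and $k_j$ for this $g$, and put $J=[-1/(2x),1/(2x)]$.

\smallskip
{\it Step 1: $\phi_0$ varies slowly on $J$.}
The function $v=b+2\Delta-\phi_0$ is the convolution of the Gaussian density
of variance $2\sigma$ with $b+2\Delta-\ip{G_{(i-1)\sigma}f}{R_\theta g}$. The
latter takes values in $[0,3]$, and $v(0)=\Delta$.

Shifting the density by a complex $z$ with $|z|\le\sqrt\sigma/L$ multiplies
its modulus at $y$ by at most $\exp(|y|/(2L\sqrt\sigma)+1/(4L^2))$. This
factor is less than $2$ for $|y|\le L\sqrt\sigma$. The remaining $y$
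contribute $O(e^{-L^2/5})\le\zeta$ to the convolution. Hence
$|v(z)|\le3\Delta$ for $|z|\le L^3/Y$. By Cauchy's estimates, on $J$ we have
\begin{equation}\label{slow}
|\phi_0^{(j)}|\le3\Delta\,j!\,(2Y/L^3)^j\le\Delta(x/L)^j,\qquad 1\le j\le3L .
\end{equation}

{\it Step 2: isolating the maximum.}
A sum of harmonics at frequencies private to $g$, with total amplitude $a$,
can be written as $\ip e{R_\theta g}$ with
\begin{equation}\label{add}
\|e\|\le La,\qquad \Phi_{\cR\setminus\{g\}}(e)\le(1-L^{-1})a .
\end{equation}
To obtain $e$, divide the complex coefficients by the $g_k$ and conjugate.

Put $a=\Delta/(2L)$. Add to $f_0$ the vector $e$ representing $aP$, and call
the result $f_1$. On the orbit of $g$ it gives $\phi=\phi_0+aP$, with
$\phi(0)=b+\Delta+a$. On the orbits from $\cF\setminus\cR$ its values are at
most $b+\Delta/2$. Together with (\ref{add}) and (c), this shows that for all
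$g'\in\cF$
\begin{equation}\label{margin}
\ip{f_1}{R_\theta g'}\le\phi(0)-aL^{-9},
\end{equation}
unless $g'=g$ and $\theta$ is interior to $J$ modulo $2\pi/m(g)$. On $J$ we
have $P''\le-x^2\cos1$. So (\ref{slow}) gives, on $J$,
\begin{equation}\label{der}
\phi''\le-ax^2/2,\qquad |\phi^{(j)}|\le2a(2x)^j\quad(1\le j\le2p+2).
\end{equation}

{\it Step 3: flattening the maximum.}
Take $\Lambda$, $c_j$ and $E$ from Lemma~\ref{l:ker}, and put
$\chi=\Lambda\phi$. By (b) and (\ref{der}), on $J$
\[
\chi-\phi=O(aL^{-12}),\qquad \chi''-\phi''=O(ax^2L^{-12}).
\]
So $\chi$ is concave on $J$. By (\ref{margin}), its maximum $V$ over $J$ is
attained at an interior point $\theta_0$. Moreover,
$V\ge\phi(0)-O(aL^{-12})\ge b+\Delta$. Define
\[
\psi(\theta)=V+\int_{\theta_0}^\theta E(\theta-s)\chi''(s)\,ds .
\]
Since $E$ is odd, Lemma~\ref{l:ker} gives $\psi\le V$ on $J$. It also gives
\begin{equation}\label{flat}
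\psi^{(j)}(\theta_0)=0\quad(1\le j\le2p+1),\qquad \Lambda\psi=\chi .
\end{equation}
Thus $\Lambda(\psi-\phi)=0$, and $\psi-\phi=\sum_jy_j$, where $y_j$ is a
harmonic of frequency $k_j$.

Let $\Lambda_j$ be $\Lambda$ without its $j$th factor. Then
$y_j=c_j\Lambda_j(\psi-\phi)$. By (\ref{flat}), $y_j$ has the same value and
derivative at $\theta_0$ as
$c_j(\chi-\Lambda_j\phi)=c_jk_j^{-2}\Lambda_j\phi''$. By (b) and (\ref{der}),
its amplitude is therefore $O(|c_j|aL^{-12})$.

Now (\ref{add}) provides $f_2$ with $\ip{f_2}{R_\theta g}=\psi(\theta)$ and
$\|f_2-f_1\|=O(aL^{-11})$. This change is negligible beside the margin in
(\ref{margin}), so
\[
\Phi_\cF(f_2)=\psi(\theta_0)=V,\qquad \|f_2-f_0\|\le\Delta .
\]

{\it Step 4: the contradiction.}
Expand $e^{-2\tau k^2}$ by Taylor's formula with remainder of order $p$. By
(\ref{flat}),
\[
\big|\ip{G_{2\tau}f_2}{R_{\theta_0}g}-V\big|
\le\sum_k|(f_2)_k|\frac{(2\tau k^2)^p}{p!}.
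\]
The part $f_2-f_0$ has frequencies at most $Y'$, and contributes at most
$2(\tau Y'^2)^p$. For $f_0$ we use $|(f_0)_k|\le|f_k|e^{-\sigma k^2}$ and
$e^{-y}y^p/p!\le1$. It contributes at most
$\|f\|(2\tau/\sigma)^p\le2K(\tau Y'^2)^p$. The total is at most
$\zeta^2\le\zeta V$.

Since $\cF$ is $\sigma$-sufficient,
$\Phi(f_0)\le b+\Delta_{i-1}+\zeta\le b+3\Delta$. Hence $\Phi(f_2)\le4V$.
Using (\ref{heat}) and $\tau$-sufficiency, we obtain
\[
(1-\zeta)V\le\Phi(G_{2\tau}f_2)\le e^{-K^{-53}}\Phi(G_\tau f_2)
\le e^{-K^{-53}}(1+4\zeta)V .
\]
This is impossible, because $V>0$ and $\zeta=K^{-57}$. \epf

\section{Counting the orbits}

It remains to find rich sets. Call a positive integer {\bf rough} if it has no
prime factor $\le2L$. Rough frequencies will provide condition (c).

\begin{lemma}\label{l:peak}
Let $L^2\le M\le K$, and let $\cA_0\subset[M,2M)$ consist of at least $M/L$
rough integers. There is a nonempty set $\cA_1\subset\cA_0$ such that
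\[
|\cA_1|^{-1}\sum_{a\in\cA_1}\cos2\pi at\le1-L^{-9}
\quad\text{whenever}\quad \dist(t,\Z)\ge\frac1{4\pi M}.
\]
\end{lemma}

\pf Let $i\ge0$ satisfy $2^i\le M/(2L)$. Go through $\cA_0$ in increasing
order, $2^i$ elements at a time. There are at least $M/(2^{i+1}L)$ such steps,
and their total length is less than $M$. So some two elements of $\cA_0$
differ by a number $b_i\in[2^i,2^{i+1}L]$. Let $\cA_1$ be the union of these
pairs, one for each $i$. Then $|\cA_1|\le3L$.

If $\dist(at,\Z)>L^{-4}$ for some $a\in\cA_1$, then
$1-\cos2\pi at\ge8L^{-8}$, and the required bound holds. Suppose instead that
$\dist(at,\Z)\le L^{-4}$ for all $a\in\cA_1$. Write $b_0t=j+s$ with $j\in\Z$
and $|s|\le2L^{-4}$. Then
\[
\dist(b_is,\Z)=\dist(b_0b_it,\Z)\le4L^{-3}.
\]
By induction, $|s|\le4L^{-3}2^{-i}$ for all our $i$. Indeed, this inequality
implies $|b_{i+1}s|\le16L^{-2}<1/2$, and hence $|b_{i+1}s|\le4L^{-3}$.

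The largest $i$ gives $|t-j/b_0|\le16L^{-2}/M$. For $a\in\cA_1$ it follows
that $\dist(aj/b_0,\Z)\le33L^{-2}<1/b_0$. So $b_0$ divides $aj$. As $a$ is
rough and $b_0\le2L$, $b_0$ divides $j$. Thus
$\dist(t,\Z)\le16L^{-2}/M<1/(4\pi M)$. \epf

Put $W=\sqrt L\ln L$. For large $y$ and $x\ge y^2$, the number of integers up
to $x$ with no prime factor $\le y$ lies between two absolute positive
multiples of $x/\ln y$ (Tenenbaum, 1995, Chapter III.6). By partial summation,
\begin{equation}\label{sieve}
\sum_{x<a\le xe^W,\ a\text{ rough}}\frac1a=O(\sqrt L)
\quad\text{for all }x>0,
\end{equation}
and for $x\ge e^W$ this sum is at least a positive constant times $\sqrt L$.

\begin{lemma}\label{l:sel}
There are absolute constants $c_0,C>0$ with $10c_0C\le1$ for which the
following holds, with $r=c_0L/W$. Let $Y\ge e^W$ and $Y'=Ye^W\le K$. Let
$\cF\subset\cG$ satisfy $w(\cF)\le r$ and $\max_{g\in\cF}|g_k|\ge1/2$ for all
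$k\in(Y,Y']$. Then for some integer $1\le p\le L$ there is a set
$\cR\subset\cF$ that is $p$-rich in $(Y,Y']$ and satisfies
\begin{equation}\label{gain}
4+\frac{60L}{Wp}\le Cw(\cR).
\end{equation}
\end{lemma}

\pf Below, $k$ runs over the rough integers in $(Y,Y']$. Put $Z=\sum_k1/k$,
which is of order $\sqrt L$. Define
\[
\cov(\cR)=\frac1Z\sum_k\frac1k\max_{g\in\cR}|g_k|,\qquad
\Theta(\kappa)=\max_{\cR\subset\cF}\big[\cov(\cR)-\kappa w(\cR)\big].
\]
By (\ref{sieve}) there is an absolute $C_1$ with
$Z^{-1}\sum_{k:\,m\mid k}1/k\le C_1/m$ for all $m$. Hence
$\cov(\cR)\le C_1w(\cR)$, and $\Theta(\kappa)=0$ for $\kappa\ge C_1$. Taking
$\cR=\cF$ shows that $\Theta(1/(4r))\ge1/4$.

Start from $\kappa=1/(4r)$ and double $\kappa$ repeatedly. Within $\ln L$
doublings, $\Theta$ falls below $1/8$. So for some $\kappa\in[1/(4r),C_1]$
\[
\Theta(\kappa)\ge\frac18,\qquad
\Theta(\kappa)-\Theta(2\kappa)\ge\frac1{8\ln L}.
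\]
Let $\cR$ attain $\Theta(\kappa)$. Then $w(\cR)\ge1/(8C_1)$. Also
$\kappa w(\cR)\ge1/(8\ln L)$, because
$\Theta(2\kappa)\ge\Theta(\kappa)-\kappa w(\cR)$.

Put $p=\lceil\kappa Z/6\rceil\le L$. Then $pw(\cR)\ge Z/(48\ln L)$, which is
of order $L/W$. This proves (\ref{gain}) with a constant $C$ that does not
depend on $c_0$. Now fix $c_0\le1/(10C)$ so small that $Z/(4r)\ge100\ln L$.
Then $\kappa Z\ge100\ln L$.

To check richness, let $g\in\cR$ and $m=m(g)$. By optimality,
$\cov(\cR)-\cov(\cR\setminus\{g\})\ge\kappa/m$. Only multiples of $m$
contribute to this difference. Those not private to $g$ contribute at most
$C_1/(mL)\le\kappa/(2m)$. So the integers $a$ for which $ma$ is a rough
private frequency in $(Y,Y']$ satisfy $\sum1/a\ge\kappa Z/2$.

Group these $a$ into dyadic blocks $[M,2M)$. There are at most $2W$ blocks,
and each contributes at most $1$ to the sum. Call a block dense if it contains
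at least $M/L$ of the $a$. The other blocks contribute at most $2W/L\le1$
altogether. So there are at least $\kappa Z/2-1$ dense blocks.

Skip the first $\lceil3\ln L\rceil$ dense blocks. The next one has $M\ge L^2$
and $x=mM\ge Y$. Applying Lemma~\ref{l:peak} to it gives $\cA=m\cA_1$, which
satisfies (c). Skip $\lceil9\ln L\rceil$ more dense blocks. At least
$\kappa Z/3$ remain. Taking a frequency $ma$ from every second one gives
$k_1,\dots,k_p$, which satisfy (b). \epf

\noindent{\bf Proof of Theorem~\ref{t:low}.}
By Lemma~\ref{l:orb} it suffices to show that $w(\cG)>r=c_0\sqrt L/\ln L$.
Suppose that $w(\cG)\le r$. Put
\[
Y_s=Ke^{-sW},\qquad \tau_s=Y_s^{-2},\qquad t_0=\lceil Cr\rceil .
\]
Call an integer $t\ge t_0$ {\it attainable} if there are sets
$\cG\supset\cF_0\supset\dots\supset\cF_t$ such that, for $0\le s\le t$, the
set $\cF_s$ is $\tau_s$-sufficient and
\begin{equation}\label{att}
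4Cw(\cG\setminus\cF_s)\ge2s-t-t_0 .
\end{equation}
The value $t_0$ is attainable, with all $\cF_s=\cG$. Taking $s=t$ in
(\ref{att}) shows that every attainable $t$ is at most $5t_0$. Let $t$ be the
largest attainable value.

We have $(t+3)W\le L/2+8W\le L$, so $Y_{t+2}\ge e^W$. Apply the
$\tau_t$-sufficiency of $\cF_t$ to the $k$th coordinate vector. For
$k\le Y_{t+1}$ this gives
\[
\max_{g\in\cF_t}|g_k|\ge e^{-k^2\tau_t}-\zeta\ge1/2 .
\]
So Lemma~\ref{l:sel} provides a set $\cR\subset\cF_t$ that is $p$-rich in
$(Y_{t+2},Y_{t+1}]$. Put $d=\lceil60L/(Wp)\rceil$. By (\ref{gain}),
$d+3\le Cw(\cR)\le t_0\le t$. Also
\[
(\tau_{t-d}Y_{t+1}^2)^p=e^{-2(d+1)Wp}\le K^{-120}.
\]
We apply Lemma~\ref{l:rem} to the earlier set $\cF_{t-d}\supset\cR$. Since
$L^{10}\le e^{2W}$, it shows that $\cF_{t-d}\setminus\cR$ is
$\tau_{t+3}$-sufficient.

Put $t'=t+2d+6$ and
\[
\cF'_s=\begin{cases}
\cF_s,&0\le s\le t-d,\\
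\cF_{t-d},&t-d<s<t+3,\\
\cF_{t-d}\setminus\cR,&t+3\le s\le t'.
\end{cases}
\]
These sets are nested, and $\cF'_s$ is $\tau_s$-sufficient. We check
(\ref{att}) with $t'$ in place of $t$. In the first range it is inherited. In
the second, its left side is at least $t-2d-t_0\ge2s-t'-t_0$. In the third,
its left side is at least
\[
t-2d-t_0+4(d+3)\ge t'-t_0\ge2s-t'-t_0 .
\]
So $t'>t$ is attainable, a contradiction. \epf

\begin{center}{\bf References}\end{center}
\setlength{\parindent}{0pt}
\setlength{\parskip}{\medskipamount}

Ahmadi, A.\,A., Jungers, R.\,M. 2016. Lower bounds on complexity of Lyapunov
functions for switched linear systems. Nonlinear Anal. Hybrid Syst., 21,
118--129.

Dmitriev, N., Dynkin, E. 1946. On characteristic roots of stochastic
matrices. Izv. Akad. Nauk SSSR Ser. Mat., 10, 167--184.

Van Doorn, E.\,A., Zeifman, A.\,I., Panfilova, T.\,L. 2010. Bounds and
asymptotics for the rate of convergence of birth-death processes. Theory
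Probab. Appl., 54, 97--113.

Granovsky, B.\,L., Zeifman, A.\,I. 1997. The decay function of nonhomogeneous
birth-death processes, with application to mean-field models. Stoch. Proc.
Appl., 72, 105--120.

Horn, A., Steinberg, R. 1959. Eigenvalues of the unitary part of a matrix.
Pacific J. Math., 9, 541--550.

Kiendl, H., Adamy, J., Stelzner, P. 1992. Vector norms as Lyapunov functions
for linear systems. IEEE Trans. Automat. Control, 37, 839--842.

Levin, D.\,A., Peres, Y. 2017. Markov Chains and Mixing Times, 2nd ed.
Providence: AMS.

Mocanu, S., Commault, C. 1999. Sparse representations of phase-type
distributions. Stochastic Models, 15, 759--778.

Molchanov, A.\,P., Pyatnitskiy, Ye.\,S. 1989. Criteria of asymptotic stability
of differential and difference inclusions encountered in control theory.
Systems Control Lett., 13, 59--64.

Pola\'nski, A. 1995. On infinity norms as Lyapunov functions for linear
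systems. IEEE Trans. Automat. Control, 40, 1270--1274.

Tenenbaum, G. 1995. Introduction to Analytic and Probabilistic Number Theory.
Cambridge University Press.

Wang, D., Chen, W., Khong, S.\,Z., Qiu, L. 2020. On the phases of a complex
matrix. Linear Algebra Appl., 593, 152--179. arXiv:1904.07211.

Zeifman, A.\,I. 1995. Upper and lower bounds on the rate of convergence for
nonhomogeneous birth and death processes. Stoch. Proc. Appl., 59, 157--173.

Zeifman, A.\,I., Korolev, V.\,Yu. 2015. Two-sided bounds on the rate of
convergence for continuous-time finite inhomogeneous Markov chains. Statist.
Probab. Lett., 103, 30--36. arXiv:1411.2807.

Zeifman, A.\,I., Satin, Y.\,A., Kiseleva, K.\,M. 2019a. On obtaining sharp
bounds of the rate of convergence for a class of continuous-time Markov
chains. arXiv:1905.10507.

Zeifman, A., Satin, Y., Kryukova, A., Razumchik, R., Kiseleva, K.,
Shilova, G. 2019b. On the three methods for bounding the rate of convergence
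for some continuous-time Markov chains. arXiv:1911.04086.

\end{document}
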